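# The Critical Radius for Hessian Bounds in Deep Learning Models with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from its Gaussian initialization a deep tanh network can move before its Hessian becomes exponentially large in the depth. For depth $L$, width $m$ and initialization variance $\sigma^2$, Banerjee et al. (2022) proved a $\mathrm{poly}(L)/\sqrt m$ bound over the layerwise spectral norm ball of radius $r\sqrt m$, essentially when $r\le 1-2\sigma$. We show that the true threshold is the curve $(\sigma,r)=(\cos2\vartheta,\ 2\sin^3\vartheta)/\cos\vartheta$, $0<\vartheta<\pi/4$. Above the curve, rank-one changes that preserve every hidden activation on the training set make the Hessian exponentially large. Below it, the Hessian is exponentially small throughout the ball, for every smooth 1-Lipschitz activation that vanishes at zero. Both phases limit the analysis of optimization through Restricted Strong Convexity (RSC): above the curve its error term must be exponential, and below the curve every predictor in the ball is nearly zero. For activations that need not vanish at zero, we show that the coefficient $2$ can be lowered to $1.81$, but not below the Sherrington–Kirkpatrick constant $2P_*\approx1.53$.

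## 1 Introduction

Many convergence proofs for wide networks start from a bound on the Hessian of the predictor over a region that contains the iterates (Liu et al., 2020, 2022). Banerjee et al. (2022) obtained such a bound over a very large region, in which each weight matrix may move by $r\sqrt m$ in spectral norm, a distance comparable to its own size. Their bound is $O(\mathrm{poly}(L)(1+\gamma^{2L})/\sqrt m)$ with $\gamma=2\sigma+r+o(1)$, and their RSC analysis of gradient descent rests on it.

The number $\gamma$ is the largest possible gain of one layer, and there is no reason for all layers to attain it together. On the other hand, calculations at initialization do not describe the ball, since perturbations chosen after seeing the weights can align the layers and alter the slopes of the activations. This leads to our question: what is the largest radius at which a Hessian bound polynomial in the depth is true?

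Our first contribution is the exact answer for tanh and similar activations (Section 4). The critical radius is $r_\star(\sigma)\sqrt m$, where
$$
r_\star(\sigma)=\frac{2(1-t^2)^{3/2}}{t},\qquad t=\frac{\sigma+\sqrt{\sigma^2+8}}4 .
$$
Above it we construct networks with exponentially large Hessian. Below it we prove upper and lower bounds with the same exponential rate. The main tool is a nonlinear least singular value inequality, which says that among all 1-Lipschitz activations vanishing at zero, the identity is asymptotically the easiest to destabilize. We also show by example that vanishing at zero cannot be dropped.

Our second contribution concerns RSC (Section 5). Above the critical radius, the RSC inequality of Banerjee et al. is false with any subexponential error constant. Below it, and so in the whole regime $\gamma\le1$, no point of the ball fits the data appreciably better than the zero predictor once the depth is large.

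Section 2 reviews earlier work, Section 3 fixes the model, and Section 6 lists what remains open. Complete proofs are given in the appendices.

## 2 Related Work

Liu et al. (2020) proved a Hessian bound $\tilde O(\rho^{3L}/\sqrt m)$ on Euclidean balls of radius $\rho$, and this dependence persists in later analyses (Taheri et al., 2024). The closest work to ours is Banerjee et al. (2022). We know of no earlier lower bound on the admissible radius of their ball, and of no determination of that radius for a nonlinear network. Mean field theory places the edge of chaos of bias-free tanh networks at $\sigma=1$ (Poole et al., 2016; Schoenholz et al., 2017), and Singh and Singh (2026) study higher input derivatives at critical initialization. These results concern the initialization itself, which is the endpoint $r=0$ of our curve.

Several of our ingredients come from elsewhere. Relating robust stability to a resolvent norm is classical in control theory (Zames, 1966; Hinrichsen and Pritchard, 1986). The function $r_\star(\sigma)$ is also known: it is the least singular value of $1-\sigma Z$ for a circular operator $Z$, whose resolvent norm was computed by Haagerup et al. (2010). What is new is that it governs nonlinear networks uniformly over the ball. Our upper bound uses the inequality of Gordon (1985) in the manner of Thrampoulidis et al. (2015); see Akhtiamov et al. (2024) for a version with several matrices. The comparison between bipartite and ordinary spin glasses in Appendix A.5 appears in Stojnic (2013).

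## 3 Problem Setup: Smooth Networks in a Spectral Norm Ball

We use the model of Banerjee et al. (2022). Inputs $\mathbf x\in\mathbb R^d$ satisfy $\|\mathbf x\|^2=d\le m$, and
$$
z_1=\frac{W^{(1)}\mathbf x}{\sqrt d},\qquad z_l=\frac{W^{(l)}\alpha_{l-1}}{\sqrt m}\ \ (2\le l\le L),\qquad \alpha_l=\phi(z_l)\in\mathbb R^m,\qquad f(\theta;\mathbf x)=\frac{v^\top\alpha_L}{\sqrt m}.
$$
The parameter $\theta=(W^{(1)},\dots,W^{(L)},v)$ carries the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm.

**Assumption 1 (Activation).** $\phi\in C^2(\mathbb R)$, $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.

We call $\phi$ *centered* if $\phi(0)=0$, and *tanh-like* if in addition $\phi'(0)=1$. The functions $\tanh$, $\arctan$ and $\sin$ are tanh-like.

**Assumption 2 (Initialization).** The entries of the matrices $W_0^{(l)}$ are independent $\mathcal N(0,\sigma^2)$ variables with $0<\sigma<1$, and $\|v_0\|=1$.

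Both assumptions are in force throughout.

**Definition 3.1 (Ball and optimal Hessian constant).** For $r,\rho_1>0$, let
$$
B=\{\theta:\ \|W^{(l)}-W_0^{(l)}\|\le r\sqrt m\text{ for all }l,\ \|v-v_0\|\le\rho_1\},\qquad
c_H^\star=\sqrt m\sup_{\theta\in B,\ \mathbf x}\|\nabla^2_\theta f(\theta;\mathbf x)\|.
$$

**Remark 3.1 (Constants).** The positive constants $C,c,L_0$ may depend on $\phi,\sigma,r$ and on the fixed parameters named in a statement. They never depend on $L,m,d,\rho_1$ or the data. *With high probability* means with probability at least $1-CLe^{-cm}$, so the depth may grow with the width.

## 4 The Critical Radius for the Spectral Norm of the Hessian

We begin with the quantity that replaces $\gamma$.

**Definition 4.1 (Critical radius and growth rate).** Define $r_\star:[0,1]\to[0,1]$ by
$$
r_\star\Big(\frac{\cos2\vartheta}{\cos\vartheta}\Big)=\frac{2\sin^3\vartheta}{\cos\vartheta},\qquad 0\le\vartheta\le\frac\pi4 .\tag{1}
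$$
Let $\Gamma=\Gamma(\sigma,r)>\sigma$ be the solution of $\Gamma\, r_\star(\sigma/\Gamma)=r$.

Setting $t=\cos\vartheta$ gives the formula in Section 1. The function $r_\star$ decreases continuously from $1$ to $0$, so $\mu\mapsto\mu r_\star(\sigma/\mu)$ increases from $0$ to $\infty$ on $[\sigma,\infty)$. Hence $\Gamma$ is well defined and continuous in $r$, and $\Gamma-1$ has the sign of $r-r_\star(\sigma)$.

**Theorem 4.1 (Hessian Lower Bound).** *Let $\phi$ be tanh-like, $0<\lambda<\Gamma$ and $L\ge L_0$. Fix inputs $\mathbf x_1,\dots,\mathbf x_n$ with $n\le cm$. With high probability there is $\theta\in B$ such that:*

1. *$v=v_0$, and each $W^{(l)}-W_0^{(l)}$ has rank at most one;*
2. *on every $\mathbf x_i$, all hidden activations at $\theta$ equal those at $\theta_0$;*
3. *$\|\nabla_\theta^2f(\theta;\mathbf x_1)\|\ge c\lambda^L/\sqrt m$.*

*If moreover $\phi$ is bounded and $\lambda>1$, then $c_H^\star\ge c\rho_1\lambda^{2L}$ with high probability.*

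**Theorem 4.2 (Matching Upper Bound).** *Let $\phi$ be centered, $r<r_\star(\sigma)$ and $\Gamma<\nu<1$. With high probability, for all $\theta\in B$ and all inputs $\mathbf x$,*
$$
|f(\theta;\mathbf x)|+\|\nabla_\theta f(\theta;\mathbf x)\|+\sqrt m\,\|\nabla^2_\theta f(\theta;\mathbf x)\|\le C(1+\rho_1)\nu^L .
$$

**Remark 4.1 (Size of the improvement).** For tanh-like activations, $c_H^\star$ grows exponentially when $r>r_\star(\sigma)$. When $r<r_\star(\sigma)$, it decays with exponential rate exactly $\Gamma$. Lemma A.1 gives $r_\star(\sigma)\ge1-\sqrt2\sigma$, so the earlier threshold is never sharp.

| $\sigma$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| radius $1-2\sigma$ allowed by $\gamma\le 1$ | 0.800 | 0.500 | 0 | none | none |
| critical radius $r_\star(\sigma)$ | 0.861 | 0.664 | 0.369 | 0.133 | 0.034 |

Near the edge of chaos, (1) gives $r_\star(\sigma)\sim\sqrt{32/27}\,(1-\sigma)^{3/2}$.

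**Remark 4.2 (Frobenius balls).** The perturbations in Theorem 4.1 have rank one. The much smaller layerwise Frobenius ball therefore has the same critical radius.

*Proof sketch.* Let $G$ be a square matrix with independent $\mathcal N(0,1/m)$ entries. The upper bound comes from a multilayer version of the inequality
$$
\|u-\sigma G\psi(u)\|\ge(r_\star(\sigma)-o(1))\|u\|,
$$
simultaneously for all vectors $u$ and all centered 1-Lipschitz $\psi$. Gordon's comparison replaces $G$ by independent Gaussian vectors $g,h$. To make the left side small, $u$ must then align with $h$ while $\psi(u)$ aligns with $g$. But every coordinatewise Lipschitz function of $h$ is almost orthogonal to $g$. So $\langle g,\psi(u)\rangle$ is essentially at most the distance from $u$ to the line through $h$, just as for the identity.

This forces every forward pass in the ball to decay. Most slopes are then close to $\phi'(0)$, and the same comparison controls the Jacobians. For the lower bound, we build an approximate eigenvector of the circular operator, transfer it to blocks of consecutive layers, and cancel its residuals with rank-one perturbations. ∎

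Banerjee et al. allow $\phi(0)\ne0$. The forward pass then need not decay, and the threshold changes. Let
$$
2P_*=\lim_{m\to\infty}\frac{\sqrt2}m\,\mathbb E\max_{s\in\{\pm1\}^m}s^\top Gs
$$
be the Sherrington–Kirkpatrick ground state constant. The limit exists (Guerra and Toninelli, 2002), is at least $4/\pi$ (Aizenman et al., 1987), and is numerically about $1.526$.

**Theorem 4.3 (Uncentered Activations).**

*(a) If $\sqrt{2+4/\pi}\,\sigma+r<1$, then for every $\phi$ satisfying Assumption 1, $c_H^\star\le C(1+\rho_1)$ with high probability.*

*(b) If $0<\lambda<2P_*\sigma+r$, there is $\omega=\omega(\sigma,r,\lambda)$ such that for $\phi(t)=1+\sin(\omega t)/\omega$, we have $c_H^\star\ge\lambda^{L-1}$ with high probability.*

**Remark 4.3 (The full class of activations).** For the class in Assumption 1, the coefficient $2$ in the condition $2\sigma+r<1$ can thus be replaced by $\sqrt{2+4/\pi}<1.81$, but by nothing smaller than $2P_*$. For $\pi/4\le\sigma<1$, part (b) gives exponential growth at every $r>0$. So Theorem 4.2 requires centering.

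## 5 Limits on Optimization Guarantees with Restricted Strong Convexity

Let $\mathcal L(\theta)=\frac1n\sum_i(y_i-f(\theta;\mathbf x_i))^2$ and $\bar{\mathbf g}(\theta)=\frac1n\sum_i\nabla_\theta f(\theta;\mathbf x_i)$. Fix $\kappa\in(0,1)$ and $\rho_2>0$. Theorem 5.1 of Banerjee et al. (2022) gives
$$
\mathcal L(\theta')\ge\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\frac12\Big(2\kappa^2\|\bar{\mathbf g}(\theta)\|^2-\frac{c_2}{\sqrt m}\Big)\|\theta'-\theta\|^2\tag{2}
$$
for $\theta,\theta'\in B$ with $\|\theta'-\theta\|\le\rho_2$ and $|\cos(\theta'-\theta,\bar{\mathbf g}(\theta))|\ge\kappa$. Their constant $c_2$ is polynomial in $L$ when $\gamma\le1$. No other proof can extend this beyond the critical radius.

**Theorem 5.1 (RSC Above the Critical Radius).** *Let $\phi$ be tanh-like, $1<\lambda<\Gamma$ and $L\ge L_0$, and fix an input $\mathbf x$. With high probability, every $c_2$ for which (2) holds on both training sets $\{(\mathbf x,1)\}$ and $\{(\mathbf x,-1)\}$ satisfies $c_2\ge c\lambda^L$.*

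Below the critical radius there is a different obstruction.

**Corollary 5.1 (RSC Below the Critical Radius).** *In the setting of Theorem 4.2, with high probability, for every training set and every $\theta\in B$,*
$$
\|\bar{\mathbf g}(\theta)\|\le C(1+\rho_1)\nu^L,\qquad\Big|\sqrt{\mathcal L(\theta)}-\Big(\frac1n\sum_iy_i^2\Big)^{1/2}\Big|\le C(1+\rho_1)\nu^L .
$$

**Remark 5.1 (The regime $\gamma\le1$).** The corollary covers every fixed pair $(\sigma,r)$ with $2\sigma+r\le1$. Take a centered activation and $\rho_1=\mathrm{poly}(L)$. Then the RSC condition $\|\bar{\mathbf g}\|^2=\Omega(1/\sqrt m)$ holds nowhere in the ball unless $m$ is exponential in $L$. At any width, training inside the ball changes the root mean square error by an exponentially small amount. This is consistent with the theorems of Banerjee et al. and with their three-layer experiments, but it limits what those theorems say at large depth.

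## 6 Conclusions

For tanh-like networks, the Hessian over the spectral norm ball passes from exponential decay to exponential growth at radius $r_\star(\sigma)\sqrt m$, and each phase limits the RSC approach. Three questions remain open: the behavior exactly at $r=r_\star(\sigma)$, the exact growth rate above it, and the exact threshold for uncentered activations, which Theorem 4.3 only brackets.

## Appendix A. The Critical Radius for the Spectral Norm of the Hessian

### A.1 Notation and standard tools

Write $W^{(l)}/\sqrt m=M_l=\sigma G_l+\Delta_l$. The matrices $G_l$ have independent $\mathcal N(0,1/m)$ entries, and $\|\Delta_l\|\le r$ on $B$. With high probability all $\|G_l\|\le3$, and hence $\|M_l\|\le3+r$. We include this in all our events. Put $D_l=\operatorname{diag}\phi'(z_l)$. A dot denotes differentiation along a line $\theta+t\dot\theta$.

We use three standard facts.

**(F1) Gaussian concentration.** A $K$-Lipschitz function of independent $\mathcal N(0,1/m)$ variables deviates from its mean, or from its median, by more than $t$ in a given direction with probability at most $e^{-mt^2/(2K^2)}$.

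**(F2) Gordon's inequality** (Gordon, 1985). Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality whenever $i=i'$. For any constants $b_{ij}$, the variable $\min_i\max_j(b_{ij}+X_{ij})$ stochastically dominates $\min_i\max_j(b_{ij}+Y_{ij})$. By taking finite nets, this extends to the uniformly continuous processes on bounded sets used below.

**(F3) Mixed moments** (Voiculescu, 1991; Nica and Speicher, 2006). For a fixed word in independent square matrices $G_j$ and their transposes, $\frac1m\operatorname{tr}$ of the word converges in probability. The limit is the number of noncrossing pairings of its letters in which every pair consists of some $G_j$ and its transpose.

We also need a variational formula for $r_\star$.

**Lemma A.1.** *For $0<\sigma<1$,*
$$
\min_{0\le t\le\pi/2}\Big\{\sqrt{\sin^2t+(\cos t-\sigma)_+^2}-\sigma\sin t\Big\}=r_\star(\sigma)\ge1-\sqrt2\,\sigma .
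$$

*Proof.* Where $\cos t\le\sigma$, the expression is $(1-\sigma)\sin t$, which is increasing. So we may assume $\cos t\ge\sigma$. Let $R(t)$ be the square root. The derivative of the expression is $\sigma(\sin t/R(t)-\cos t)$, which has the sign of
$$
\tan^2t-R(t)^2=\Big(\frac{\sin^2t}{\cos t}\Big)^2-(\cos t-\sigma)^2 .
$$
This is the sign of $\sigma-\cos2t/\cos t$, an increasing function of $t$. The minimum is therefore at the angle $\vartheta$ in (1). There $R(\vartheta)=\tan\vartheta$, and the value is $\tan\vartheta\,(1-\cos2\vartheta)=r_\star(\sigma)$. Finally, $R(\vartheta)\ge1-\sigma\cos\vartheta$ and $\cos\vartheta+\sin\vartheta\le\sqrt2$ give the inequality. ∎

### A.2 A nonlinear least singular value inequality

Let $\mathcal D$ be the set of diagonal matrices of norm at most $1$. Let $\mathcal F_\delta$ consist of the following maps of $\mathbb R^m$:

- coordinatewise application of any 1-Lipschitz $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$;
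- any $D\in\mathcal D$ with $\|D-bI\|_F\le\delta\sqrt m$ for some $b\in[-1,1]$.

All these maps are 1-Lipschitz and fix $0$. Both $\mathcal D$ and $\mathcal F_\delta$ are closed under the rescaling $F\mapsto t^{-1}F(t\,\cdot)$ for $t>0$.

For a family $\mathcal F$, an integer $T\ge2$ and $\mu>\sigma$, define
$$
S(\mathcal F)=\inf\Big(\|\mu u_1\|^2+\sum_{l=2}^T\|\mu u_l-\sigma G_lF_{l-1}(u_{l-1})\|^2\Big)^{1/2}.
$$
The infimum is over unit vectors $u=(u_1,\dots,u_T)\in\mathbb R^{mT}$ and maps $F_l\in\mathcal F$.

**Lemma A.2.** *Fix $T$, $\mu>\sigma$ and $\tau>0$. There is $\delta>0$ such that, with probability at least $1-Ce^{-cm}$,*
$$
S(\mathcal F_\delta)\ge\mu\, r_\star(\sigma/\mu)-\tau,\qquad S(\mathcal D)\ge\mu-\sqrt{2+4/\pi}\,\sigma-\tau .
$$

*Proof.* **Step 1: comparison.** Put $a_l=F_l(u_l)$. Take independent $g_l,h_l\sim\mathcal N(0,I/m)$ and $\zeta_l\sim\mathcal N(0,1/m)$ for $1\le l\le T$. For a unit vector $y\in\mathbb R^{mT}$, set
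$$
X=\sum_{l\ge2}\big(\langle y_l,G_la_{l-1}\rangle+\zeta_l\|y_l\|\|a_{l-1}\|\big),\qquad
Y=\sum_{l\ge2}\big(\|a_{l-1}\|\langle h_l,y_l\rangle+\|y_l\|\langle g_{l-1},a_{l-1}\rangle\big).
$$
Between indices $(u,a,y)$ and $(u',a',y')$, the covariance of $X$ minus that of $Y$ is
$$
\frac1m\sum_{l\ge2}\big(\|a_{l-1}\|\|a'_{l-1}\|-\langle a_{l-1},a'_{l-1}\rangle\big)\big(\|y_l\|\|y'_l\|-\langle y_l,y'_l\rangle\big).
$$
This is nonnegative and vanishes when $a=a'$. By (F2), $S(\mathcal F)+\max_l|\zeta_l|$ stochastically dominates
$$
A(\mathcal F)=\inf_{u,a}\max_y\big(\mu\langle y,u\rangle-\sigma Y\big).
$$

**Step 2: functions of $h$ are almost orthogonal to $g$.** Let
$$
\varepsilon_l=\sup_{F\in\mathcal F_\delta,\ t\ne0}\frac{\langle g_l,F(th_l)\rangle}{|t|}\ \ge0 ,
$$
and write $N=\sqrt m\,g_l$ and $H=\sqrt m\,h_l$. For a coordinatewise map, the ratio equals $\frac1m\sum_iN_i\tilde\psi(H_i)$ for another centered 1-Lipschitz function $\tilde\psi$. Writing $\tilde\psi$ as the integral of its derivative bounds this, uniformly in $\tilde\psi$, by
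$$
\int_0^\infty\Big(\Big|\frac1m\sum_iN_i\mathbf 1_{\{H_i>s\}}\Big|+\Big|\frac1m\sum_iN_i\mathbf 1_{\{H_i<-s\}}\Big|\Big)ds .
$$
The expectation is at most $2m^{-1/2}\int_0^\infty e^{-s^2/4}ds\le4/\sqrt m$.

For a diagonal map, the ratio is at most $|\langle g_l,h_l\rangle|+\delta\sqrt m\,\|g_l\odot h_l\|$, where $\odot$ is the entrywise product. This has expectation at most $m^{-1/2}+\delta$. Thus $\mathbb E\varepsilon_l\le\delta+5/\sqrt m$.

**Step 3: the family $\mathcal F_\delta$.** Let $\delta\le1/2$ and let $m$ be large. With probability at least $0.8$, we have $\sum_l\varepsilon_l\le10T\delta$ and all $\|g_l\|,\|h_l\|\in[1-\delta,1+\delta]$. Work on this event.

Decompose $u_l=t_lh_l+u_l^\perp$ orthogonally, so that $|t_l|\le2$. Define $t\in[0,\pi/2]$ by $\|u^\perp\|=\sin t$. Since $F_l$ is 1-Lipschitz,
$$
\langle g_l,a_l\rangle\le\langle g_l,F_l(t_lh_l)\rangle+\|g_l\|\|u_l^\perp\|\le2\varepsilon_l+(1+\delta)\|u_l^\perp\|.
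$$
By Cauchy–Schwarz, $\sum_{l\ge2}\|y_l\|\langle g_{l-1},a_{l-1}\rangle\le\sin t+21T\delta$ for every unit $y$.

The vector $\tilde h=(0,\|a_1\|h_2,\dots,\|a_{T-1}\|h_T)$ is orthogonal to $u^\perp$ and has norm at most $1+\delta$. Hence
$$
\max_y\langle y,\mu u-\sigma\tilde h\rangle=\|\mu u-\sigma\tilde h\|\ge\sqrt{\mu^2\sin^2t+(\mu\cos t-\sigma)_+^2}-\delta .
$$
Lemma A.1, applied to $\sigma/\mu$, now gives $A(\mathcal F_\delta)\ge\mu r_\star(\sigma/\mu)-22T\delta$. Choose $\delta$ with $22T\delta\le\tau/3$.

**Step 4: the family $\mathcal D$.** Take $y=u$ and put $u_0=u_{T+1}=0$. With absolute values taken entrywise,
$$
Y\le\sum_l\big\langle|u_l|,\ \|u_{l-1}\|\,|h_l|+\|u_{l+1}\|\,|g_l|\big\rangle .
$$
The Gram matrix of $|h_l|,|g_l|$ converges in probability to the matrix with diagonal entries $1$ and off-diagonal entries $2/\pi$, whose norm is $1+2/\pi$. Also $\sum_l(\|u_{l-1}\|^2+\|u_{l+1}\|^2)\le2$. By Cauchy–Schwarz, $A(\mathcal D)\ge\mu-\sqrt{2+4/\pi}\,\sigma-\tau/3$ with probability tending to one.

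**Step 5: concentration.** We have $\max_l|\zeta_l|\to0$ in probability. So for large $m$, the medians of $S(\mathcal F_\delta)$ and $S(\mathcal D)$ satisfy the claimed bounds with $2\tau/3$ in place of $\tau$. Both are 1-Lipschitz functions of $(G_2,\dots,G_T)$, and (F1) finishes the proof. ∎

**Lemma A.3.** *Let $\lambda>\Gamma$. There are $\delta,K>0$ such that the following holds with high probability. For all $\theta\in B$, all $1\le k\le l\le L$ and all $F_j\in\mathcal F_\delta$, every sequence with $w_{j+1}=M_{j+1}F_j(w_j)$ satisfies*
$$
\|w_l\|\le K\lambda^{l-k}\|w_k\| .
$$
*If $\lambda>\sqrt{2+4/\pi}\,\sigma+r$, the same holds with $\mathcal D$ in place of $\mathcal F_\delta$.*

*Proof.* Choose $\mu\in(\sigma,\lambda)$ and $\tau>0$ so that the relevant lower bound in Lemma A.2 is at least $r+\tau$. Choose $T$ with $\mu^T/\tau\le\lambda^{T-1}$. Apply Lemma A.2 to all windows of $T$ consecutive layers by a union bound.

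Label one window $1,\dots,T$. Set $u_j=\mu^{1-j}w_j$ and $\tilde F_j=\mu^{1-j}F_j(\mu^{j-1}\,\cdot)$. For $j\ge2$,
$$
\mu u_j-\sigma G_j\tilde F_{j-1}(u_{j-1})=\Delta_j\tilde F_{j-1}(u_{j-1}),
$$
which has norm at most $r\|u_{j-1}\|$. Lemma A.2 extends to vectors of any norm because the families are closed under rescaling. It yields
$$
(r+\tau)\|u\|\le\mu\|w_1\|+r\|u\| .
$$
Thus $\|w_T\|\le(\mu^T/\tau)\|w_1\|\le\lambda^{T-1}\|w_1\|$. Split a general sequence into such windows, and bound each of the fewer than $T$ remaining steps by $3+r$. ∎

### A.3 Upper bounds on the Hessian

Let $J_{l,k}=M_lD_{l-1}\cdots M_{k+1}D_k$, with $J_{k,k}=I$.

**Lemma A.4.** *Let $0<\lambda<\nu\le1$. Suppose that at some $\theta\in B$ and some input, $\|M_l\|\le3+r$, $\|J_{l,k}\|\le K\lambda^{l-k}$ and $\|\alpha_l\|\le K\nu^l\sqrt m$ for all $k\le l$. Then*
$$
|f|+\|\nabla f\|+\sqrt m\,\|\nabla^2f\|\le C(1+\rho_1)\nu^L .
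$$

*Proof.* Let $\|\dot\theta\|=1$. Then $\|\dot z_1\|\le1$ and $\ddot z_1=0$. For $l\ge2$,
$$
\begin{aligned}
\dot z_l&=M_lD_{l-1}\dot z_{l-1}+\dot W^{(l)}\alpha_{l-1}/\sqrt m,\\
\ddot z_l&=M_lD_{l-1}\ddot z_{l-1}+M_l\big(\phi''(z_{l-1})\odot\dot z_{l-1}\odot\dot z_{l-1}\big)+2\dot W^{(l)}D_{l-1}\dot z_{l-1}/\sqrt m .
\end{aligned}
$$
The source term in the first recursion has norm at most $C\nu^l$. Hence $\|\dot z_l\|\le C\sum_{k\le l}\lambda^{l-k}\nu^k\le C\nu^l$. Since $\|w\odot w\|\le\|w\|^2$ and $\nu\le1$, the source terms in the second recursion are also at most $C\nu^l$. So $\|\ddot z_l\|\le C\nu^l$. The claim follows from $\|v\|\le1+\rho_1$ and
$$
\sqrt m\,\dot f=\dot v^\top\alpha_L+v^\top D_L\dot z_L,\qquad
\sqrt m\,\ddot f=2\dot v^\top D_L\dot z_L+v^\top\big(D_L\ddot z_L+\phi''(z_L)\odot\dot z_L\odot\dot z_L\big).\qquad∎
$$

*Proof of Theorem 4.2.* Choose $\lambda\in(\Gamma,\nu)$ and work on the event of Lemma A.3. Fix any $\theta\in B$ and any input. Since $\|z_1\|\le(3+r)\sqrt m$, taking $F_j=\phi$ gives $\|\alpha_l\|\le\|z_l\|\le C\lambda^l\sqrt m$. Therefore
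$$
\|D_l-\phi'(0)I\|_F\le\beta_\phi\|z_l\|\le\delta\sqrt m
$$
for all $l$ beyond a constant $l_0$, so these $D_l$ belong to $\mathcal F_\delta$. Apply Lemma A.3 again with $F_j=D_j$, bounding each of the at most $l_0$ earlier factors by $3+r$. This gives $\|J_{l,k}\|\le C\lambda^{l-k}$, and Lemma A.4 applies. ∎

*Proof of Theorem 4.3(a).* Use the second part of Lemma A.3 with some $\lambda<1$. It bounds $J_{l,k}$ directly. Write $\alpha_l=\phi(0)\mathbf 1+\tilde D_lz_l$ with $\tilde D_l\in\mathcal D$. Then $z_l=M_l\tilde D_{l-1}z_{l-1}+\phi(0)M_l\mathbf 1$, and summing a geometric series gives $\|z_l\|,\|\alpha_l\|\le C\sqrt m$. Apply Lemma A.4 with $\nu=1$. ∎

### A.4 The lower bound construction

Consider the real Hilbert space whose orthonormal basis is the set of finite words in two letters, with empty word $\Omega$. Let $U$ and $V$ prepend the first and the second letter. They are isometries with orthogonal ranges.

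The operator $Z=U+V^*$ is the standard model of a circular operator. For a word $w$ in $Z,Z^*$, the number $\operatorname{Tr}_\Omega(w):=\langle\Omega,w\Omega\rangle$ counts the noncrossing pairings that match each $Z$ with a $Z^*$. In particular, $\operatorname{Tr}_\Omega$ is a trace on polynomials in $Z,Z^*$ (Nica and Speicher, 2006).

**Lemma A.5.** *If $\sigma<\mu<\Gamma$, there is a real noncommutative polynomial $Q$ in $Z,Z^*$ with $\|Q\Omega\|=1$ and $\|(\mu-\sigma Z)Q\Omega\|<r$.*

*Proof.* Choose $\vartheta$ with $\sigma/\mu=\cos2\vartheta/\cos\vartheta$, and put $s=\sin\vartheta$ and $t=\cos\vartheta$. Starting from $p_0=q_0=\Omega$, define
$$
p_k=t\,Up_{k-1}+s\,Vq_{k-1},\qquad q_k=s\,Up_{k-1}+t\,Vq_{k-1}.
$$
These are unit vectors supported on words of length $k$, and $Zp_k=Up_k+sq_{k-1}$ for $k\ge1$.

Let $p=\sum_{k=1}^Np_k$. For $2\le k<N$, the length-$k$ component of $Zp$ is
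$$
Up_{k-1}+sq_k=(1+s^2)\,Up_{k-1}+st\,Vq_{k-1}.
$$
Since $\sigma/\mu=(1-2s^2)/t$, the corresponding component of $(\mu-\sigma Z)p$ is
$$
\mu\Big(\frac{2s^4}{t}\,Up_{k-1}+2s^3\,Vq_{k-1}\Big).
$$
Its norm is $2\mu s^3/t=\mu r_\star(\sigma/\mu)<r$. The four remaining components are bounded independently of $N$. So the unit vector $p/\sqrt N$ has residual less than $r$ for large $N$.

It remains to write this vector as $Q\Omega$. Every basis word has that form, by induction on its length, because $Uw=Zw-V^*w$ and $Vw=Z^*w-U^*w$. ∎

We now transfer this vector to a block of layers. The next lemma is uniform over the slopes and the projections, so these may depend on the weights.

**Lemma A.6.** *Fix $\sigma<\mu<\Gamma$ and $T\ge2$, and let $G_1,\dots,G_T$ be square. There is $\delta\in(0,1/2]$ such that the following holds with probability at least $1-Ce^{-cm}$. Take any $D_l\in\mathcal D$ and any orthogonal projections $P_l$ with*
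$$
\|D_l-I\|_F\le\delta\sqrt m,\qquad\|P_l-I\|_F\le\delta\sqrt m\qquad(1\le l\le T).
$$
*Then there are matrices $\Delta_2,\dots,\Delta_T$ of rank at most one and norm at most $r$, with $\Delta_l=\Delta_lP_{l-1}$, such that*
$$
\|P_TD_TM_TD_{T-1}\cdots M_2D_1\|\ge\tfrac12\mu^{T-1}.
$$

*Proof.* Take $Q$ from Lemma A.5, with residual $r_1<r$. Choose $0<\eta\le1/7$ with $r_1+4\eta\le r(1-3\eta)$. Define $\mathbf G$ on $\mathbb R^{mT}$ by $(\mathbf Gu)_l=G_lu_{l-1}$, with indices modulo $T$.

For every word $w$ and every $l$, the $l$th diagonal block satisfies
$$
\tfrac1m\operatorname{tr}[w(\mathbf G,\mathbf G^\top)]_{ll}\to\operatorname{Tr}_\Omega\big(w(Z,Z^*)\big)\tag{3}
$$
in probability. Indeed, in a noncrossing pairing of $\mathbf G$ with $\mathbf G^\top$, the letters between a matched pair have total block shift zero. Matched letters therefore automatically use the same $G_j$, and (F3) gives (3).

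On the convex set $\{\max_j\|G_j\|\le3\}$, the left side of (3) is Lipschitz with a constant independent of $m$. Applying (F1) to a Lipschitz extension shows that any fixed deviation in (3) has probability at most $Ce^{-cm}$.

Let $\xi\sim\mathcal N(0,I_{mT}/m)$ be independent of the weights. For a polynomial $R$,
$$
\mathbb E_\xi\|(R(\mathbf G,\mathbf G^\top)\xi)_l\|^2=\tfrac1m\operatorname{tr}[RR^\top]_{ll}\to\operatorname{Tr}_\Omega(RR^*)=\|R\Omega\|^2 .
$$
Our event is that all $\|G_j\|\le3$ and that, for $R=Q$ and $R=(\mu-\sigma Z)Q$, the square roots of these expectations are within $\eta/2$ of their limits.

Fix weights in this event and any admissible $D_l,P_l$. Put $u=Q(\mathbf G,\mathbf G^\top)\xi$. The squared norms above have variance $O(1/m)$ over $\xi$. Moreover, $\mathbb E_\xi\|Eu_l\|^2\le C\|E\|_F^2/m$ for every fixed matrix $E$. For small $\delta$ and large $m$, the inequalities of Chebyshev and Markov give one $\xi$ such that, for all $l$,
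$$
\big|\|u_l\|-1\big|\le\eta,\qquad\|\mu u_l-\sigma G_lu_{l-1}\|\le r_1+\eta,\qquad\|(D_l-I)u_l\|\le\eta,\qquad\|(P_l-I)u_l\|\le\eta .
$$

Set $b_l=P_lD_lu_l$ and $e_l=\mu u_l-\sigma G_lD_{l-1}u_{l-1}$. Then $\|b_l\|\ge1-3\eta$ and $\|e_l\|\le r_1+4\eta$. The matrix
$$
\Delta_l=e_lb_{l-1}^\top/\|b_{l-1}\|^2
$$
has norm at most $r$ and satisfies $\Delta_l=\Delta_lP_{l-1}$. It gives $M_lD_{l-1}u_{l-1}=\mu u_l$ exactly. The product in the statement therefore maps $u_1$ to $\mu^{T-1}b_T$, and $\|b_T\|/\|u_1\|\ge(1-3\eta)/(1+\eta)\ge1/2$. ∎

*Proof of Theorem 4.1.* **Step 1: constants.** Choose $\mu\in(\max\{\lambda,\sigma\},\Gamma)$, then $T$ with $\frac r2\mu^{T-1}\ge\lambda^T$, and then $\delta$ from Lemma A.6. Put $\bar\sigma=(1+\sigma)/2$ and choose $l_0$ with $\max\{1,\beta_\phi\}\bar\sigma^{l_0}\le\delta$. Assume $n\le\delta^2m$ and $L\ge l_0+T+1$. Write $L-1=k+NT$ with $l_0\le k<l_0+T$, and divide layers $k+1,\dots,L-1$ into $N\ge1$ blocks of length $T$.

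**Step 2: the forward pass at initialization.** Let $z_l,\alpha_l,D_l$ refer to $\theta_0$ and $\mathbf x_1$. Given the earlier layers, $z_l$ has independent centered Gaussian coordinates of variance $\sigma^2\|\alpha_{l-1}\|^2/m$, or $\sigma^2$ when $l=1$. Since $\|\alpha_l\|\le\|z_l\|$, with high probability $\|z_l\|\le\bar\sigma^l\sqrt m$ for all $l$. Hence $\|D_l-I\|_F\le\delta\sqrt m$ for $l\ge k$.

With high probability we also have $\|\alpha_k\|\ge c\sqrt m$. To see this, fix an interval on which $\phi$ is bounded away from zero. When the conditional variance is bounded above and below, a positive fraction of the coordinates fall in that interval, except with probability $e^{-cm}$. Induct over the boundedly many layers up to $k$.

Let $P_l$ project onto the orthogonal complement of the $n$ activation vectors of layer $l$ at $\theta_0$. Then $\|P_l-I\|_F^2\le n\le\delta^2m$. We will take $\Delta_l=0$ for $l\le k+1$ and $\Delta_l=\Delta_lP_{l-1}$ for all later layers. By induction on $l$, no pre-activation on the training set changes, and neither do the matrices $D_l$.

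**Step 3: joining the blocks.** Apply Lemma A.6 to every block. This fixes the perturbations in all layers of the block except the first. Let $A_j$ be the resulting product for block $j$, and let $w_j$ be a unit vector with $\|A_jw_j\|\ge\frac12\mu^{T-1}$.

Let $\dot\theta$ be the unit direction whose only nonzero part is $\dot W^{(k+1)}=w_1\alpha_k^\top/\|\alpha_k\|$. Let $b_j$ be the value of $P_l\dot\alpha_l$ at the last layer of block $j$. Then $b_1=(\|\alpha_k\|/\sqrt m)A_1w_1$, so $\|b_1\|\ge c$.

At the first layer $l$ of block $j+1$, take $\Delta_l=\pm r\,w_{j+1}b_j^\top/\|b_j\|$. Then
$$
b_{j+1}=\sigma A_{j+1}G_l\dot\alpha_{l-1}\pm r\|b_j\|\,A_{j+1}w_{j+1}.
$$
For one of the two signs, $\|b_{j+1}\|\ge\frac r2\mu^{T-1}\|b_j\|\ge\lambda^T\|b_j\|$. Choosing these signs in order gives $\|b_N\|\ge c\lambda^L$.

**Step 4: the last layer.** Let $i$ minimize $|z_{L,i}|$. Then $\beta_\phi|z_{L,i}|\le\delta$, so $\phi'(z_{L,i})\ge1/2$. With $\mathbf e_i$ the coordinate vector, take $\Delta_L=\pm r\,\mathbf e_ib_N^\top/\|b_N\|$. For one of the two signs,
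$$
\Lambda:=|\dot\alpha_{L,i}|\ge\tfrac r2\|b_N\|\ge c\lambda^L .
$$
Together with $v=v_0$, this defines $\theta$. The mixed second derivative of $f$ along $\dot\theta$ and $v_i$ has absolute value $\Lambda/\sqrt m$. This proves claims 1–3.

**Step 5: bounded activations.** Suppose $|\phi|\le b$ and $\lambda>1$. Let $\chi(t)=\alpha_{L,i}(\theta+t\dot\theta)$ and $t_0=4b/\Lambda$. For large $m$ we have $t_0\le r\sqrt m$. Since $\Delta_{k+1}=0$, the segment $0\le t\le t_0$ then lies in $B$. Taylor's theorem gives
$$
2b\ge|\chi(t_0)-\chi(0)|\ge4b-\tfrac12t_0^2\max_{[0,t_0]}|\chi''| ,
$$
so $|\chi''(t)|\ge\Lambda^2/(4b)$ at some $t$ in the segment. At that $t$, the values of $\sqrt m\,\ddot f$ for $v=v_0\pm\rho_1\mathbf e_i$ differ by $2\rho_1\chi''(t)$. Hence $c_H^\star\ge\rho_1\Lambda^2/(4b)\ge c\rho_1\lambda^{2L}$. ∎

### A.5 An uncentered activation

For $u\in\mathbb R^m$, let $\Psi(u)=\max_\Sigma\|G\Sigma u\|_1$, where $\Sigma$ ranges over diagonal sign matrices.

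**Lemma A.7.** *Fix $\eta\in(0,1)$ and $u\ne0$, and choose $\Sigma$ uniformly among the maximizers. With probability at least $1-Ce^{-cm}$, where the constants do not depend on $u$,*
$$
\Psi(u)\ge(1-\eta)^2\,2P_*\|u\|_1,\qquad|\langle\Sigma u,\mathbf 1\rangle|\le\eta\sqrt m\,\|u\| .
$$

*Proof.* The function $\mathbb E\Psi$ is convex, homogeneous and invariant under signed permutations. Averaging the permutations of $|u|$ gives
$$
\mathbb E\Psi(u)\ge\frac{\|u\|_1}m\,\mathbb E\max_{s,t\in\{\pm1\}^m}t^\top Gs .
$$
Compare $t^\top Gs$ with $(s^\top Gs+t^\top G't)/\sqrt2$, where $G'$ is an independent copy of $G$. The two processes have equal variances. Their covariances are $\langle s,s'\rangle\langle t,t'\rangle/m$ and $(\langle s,s'\rangle^2+\langle t,t'\rangle^2)/(2m)$, and the first is at most the second. Slepian's inequality gives $\mathbb E\Psi(u)\ge(2P_*-o(1))\|u\|_1$.

Next, $\Psi(u)$ is $\sqrt m\|u\|$-Lipschitz in $G$, and $\mathbb E\Psi(u)\ge\mathbb E\|Gu\|_1=\sqrt{2m/\pi}\,\|u\|$. By (F1), $\Psi(u)\ge(1-\eta)\mathbb E\Psi(u)$ except with probability $e^{-\eta^2m/\pi}$. This proves the first bound.

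Flipping the signs of columns preserves the law of $G$, so $\Sigma$ is uniformly distributed. Hoeffding's inequality proves the second bound. ∎

*Proof of Theorem 4.3(b).* Choose $r'\in(0,r)$, then $\eta$ small and $\omega$ large, so that
$$
(1-\eta)^2\,2P_*\sigma+r'\ge\lambda,\qquad r'+\pi/\omega\le r\sqrt{1-\eta}.
$$
Start from $u_1=\mathbf 1/\sqrt m$. Given $u_l$, choose $\Sigma_l$ as in Lemma A.7 for the matrix $G_{l+1}$, and set
$$
a_l=\Sigma_lu_l,\qquad e_{l+1}=\frac{r'\|u_l\|_1}m\operatorname{sign}(G_{l+1}a_l),\qquad u_{l+1}=\sigma G_{l+1}a_l+e_{l+1}.
$$
The vector $u_l$ is independent of $G_{l+1}$, so with high probability the lemma's conclusions hold at every step. Then $\|u_{l+1}\|_1\ge\lambda\|u_l\|_1$, and hence $\|u_L\|\ge\lambda^{L-1}$. Note also that $\|e_{l+1}\|\le r'\|a_l\|$. Put $\Sigma_L=I$.

We now realize these signs as slopes. On the lattice $(\pi/\omega)\mathbb Z$, the activation equals $1$ and its derivative alternates between $1$ and $-1$. So any vector can be moved, by at most $\pi/\omega$ per coordinate, to a point where $\phi=\mathbf 1$ and the slopes are any prescribed signs.

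Fix an input $\mathbf x$. Let $b_1$ be such a shift for $W_0^{(1)}\mathbf x/\sqrt d$ and the signs $\Sigma_1$. Add $b_1\mathbf x^\top/\sqrt d$ to $W_0^{(1)}$; this matrix has norm at most $r\sqrt m$. For $l\ge2$, let $b_l$ be such a shift for $\sigma G_l\mathbf 1$ and $\Sigma_l$. Define $\Delta_l$ by
$$
\Delta_l\mathbf 1=b_l,\qquad\Delta_la_{l-1}=e_l,
$$
and by zero on the orthogonal complement of these two vectors. Their cosine is at most $\eta$ in absolute value, so $\|\Delta_l\|\le(r'+\pi/\omega)/\sqrt{1-\eta}\le r$.

The resulting network lies in $B$ and has $\alpha_l=\mathbf 1$ and $D_l=\Sigma_l$ in every layer. In the unit direction $\dot W^{(1)}=u_1\mathbf x^\top/\sqrt d$, we have $\dot z_l=u_l$. The mixed second derivative with respect to $v$ gives $c_H^\star\ge\|\dot\alpha_L\|\ge\lambda^{L-1}$. ∎

## Appendix B. Limits on Restricted Strong Convexity

*Proof of Theorem 5.1.* Apply Theorem 4.1 with $\mathbf x_1=\mathbf x$ and a slightly smaller radius for which still $\Gamma>\lambda$. We obtain an interior point $\theta$ of $B$ where $H=\nabla^2f(\theta;\mathbf x)$ has norm at least $c\lambda^L/\sqrt m$.

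Step 2 of that proof gives $|f(\theta;\mathbf x)|\le\bar\sigma^L\le1/2$. It also gives $\alpha_L\ne0$ almost surely. Indeed, $\alpha_k\ne0$. If $l>k$ and $\alpha_{l-1}\ne0$, the coordinate of $z_l$ that is smallest in absolute value is almost surely nonzero. It lies in an interval around $0$ where $\phi'\ge1/2$, so $\alpha_l\ne0$. In particular, $\bar{\mathbf g}=\nabla f\ne0$.

Let $e=\bar{\mathbf g}/\|\bar{\mathbf g}\|$ and $\kappa'=\sqrt{1-\kappa^2}$. For a unit vector $w\perp e$, put $u=\kappa e\pm\kappa'w$. The point $\theta'=\theta+tu$ is admissible in (2) for small $t>0$. Letting $t\to0$ gives
$$
2\kappa^2\|\bar{\mathbf g}\|^2+2(f-y)\,u^\top Hu=u^\top\nabla^2\mathcal L(\theta)\,u\ \ge\ 2\kappa^2\|\bar{\mathbf g}\|^2-\frac{c_2}{\sqrt m}.
$$
Choose the label $y\in\{\pm1\}$ with the sign of $u^\top Hu$. Since $|f|\le1/2$, we get $|u^\top Hu|\le b:=c_2/\sqrt m$. Adding and subtracting the values for the two choices of $u$ yields
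$$
|\kappa^2\,e^\top He+\kappa'^2\,w^\top Hw|\le b,\qquad|e^\top Hw|\le\frac b{2\kappa\kappa'} .
$$

Now take a direction $w$ that changes only $v$, orthogonally to $\alpha_L$. It satisfies $w\perp e$ and $w^\top Hw=0$, so $|e^\top He|\le b/\kappa^2$. It follows that $|w^\top Hw|\le2b/\kappa'^2$ for every unit $w\perp e$. These bounds control all blocks of $H$ and give $\|H\|\le C_\kappa\,c_2/\sqrt m$. Hence $c_2\ge c\lambda^L$. ∎

*Proof of Corollary 5.1.* Theorem 4.2 holds for all inputs at once. Averaging its gradient bound gives the first claim. The triangle inequality in $\mathbb R^n$ bounds the left side of the second claim by $\max_i|f(\theta;\mathbf x_i)|$, which the same theorem controls. ∎
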